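\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\mR}{\mathcal R}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\let\e=\varepsilon
\let\phi=\varphi
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\step}[1]{\smallskip\noindent\underline{\it #1:}}

\begin{document}

\title[Complete Lyapunov functions as potentials]{Complete Lyapunov functions as potentials and a topological characterization of smooth gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Outside its chain recurrent set a flow is called gradient-like, because a complete Lyapunov function decreases strictly there. We show that it is a gradient flow there, up to a change of coordinates and of speed. For every $C^1$ vector field on an open subset of $\R^n$ or on a closed manifold, and for every smooth Riemannian metric, a homeomorphism close to the identity maps the orbits outside the chain recurrent set onto the curves of steepest descent of a function which is $C^\infty$ on the whole phase space. The critical set of this function is the chain recurrent set, on which no assumption is made. Consequently, the flow of a $C^1$ vector field on a closed manifold is topologically equivalent to a smooth gradient flow if and only if all its chain recurrent points are equilibria. On closed manifolds of dimension at most three we prove the same for all continuous flows.
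\end{abstract}

\maketitle

\section{Introduction}

Gradient flows are the basic model of dissipative dynamics. Conley \cite{Conley} discovered that every flow on a compact metric space resembles this model away from its chain recurrent set: there is a complete Lyapunov function, which decreases strictly along all other orbits and distinguishes the chain transitive components. For differential equations such a function can be chosen smooth \cite{FP,BS,HS}. Giesl, Hafstein and Suhr \cite{GHS} showed that one can also prescribe its negative orbital derivative on any compact set without chain recurrent points.

The orbital derivative is one component of the gradient. We ask whether the remaining components can be prescribed too, so that the orbits become the curves of steepest descent, and whether this is possible on the entire complement of the chain recurrent set. In fixed coordinates the answer is negative, since the hyperplanes orthogonal to the orbits need not be integrable. So the question is a topological one: does Conley's theory produce any gradient-like phase portraits that smooth gradients cannot produce?

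Earlier answers restrict the equilibria or leave them out. Smale \cite{Smale} and Meyer \cite{Meyer} constructed energy functions under hyperbolicity and transversality assumptions. Gr\"une, Sontag and Wirth \cite{GSW} treated a single globally asymptotically stable equilibrium. On surfaces there are characterizations of gradient flows with finitely many equilibria of specified types \cite{KY,Ku}. B\'arta, Chill and Fa\v{s}angov\'a \cite{BCF} observed that a strict Lyapunov function is a potential for a suitable metric on the complement of the equilibria, and asked when the metric extends across them. Brooks and Maas \cite{BM} answered this for nondegenerate critical points.

Our first result, Theorem \ref{T1}, needs no hypothesis on the dynamics. After a small homeomorphism, the orbits of a $C^1$ vector field outside the chain recurrent set are the curves of steepest descent of a complete Lyapunov function. The metric is given in advance, and the function is $C^\infty$ everywhere, however complicated the chain recurrent set is. Theorem \ref{T2} then characterizes smooth gradient flows on closed manifolds up to topological equivalence: the only condition is that all chain recurrent points are equilibria. This holds among flows of $C^1$ vector fields in every dimension, and among all continuous flows in dimension at most three. In particular such flows can be smoothed. On surfaces this last consequence is contained in a theorem of Gutierrez \cite{Gut}.

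The main difficulty is smoothness at the chain recurrent set. Away from it we use rapidly oscillating changes of coordinates. They follow the scheme of Nash \cite{Nash}, with corrections of higher order as in G\"unther \cite{Gue}; the effect of oscillations on gradient flows is also familiar from wiggly energies \cite{ACJ}. The errors are pushed along the flow, level by level, in the way flow boxes are ordered in \cite{GHS}. The required frequencies grow without control near the chain recurrent set, so the Lyapunov function has to be extremely flat there. But flattening it raises the required frequencies again. We therefore run the construction for a whole family of Lyapunov functions at once, show that the loss is smaller than any power of the gain, and select a member of the family only at the end.

Section \ref{def} contains the definitions and the two theorems. They are proved in Sections \ref{proof1} and \ref{proof2}, and Section \ref{concl} closes with two open questions.

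\section{Definitions \& Main Results}\label{def}

Manifolds have no boundary, and smooth means $C^\infty$. Let $M$ be a smooth manifold with a smooth Riemannian metric $g$, distance $d$ and gradient $\nabla$. Let $\Phi$ be a continuous flow on $M$, which may be local in time if $M$ is not compact.

\begin{definition}
Given $T>0$ and a continuous $\e\colon M\to(0,\infty)$, an {\bf $(\e,T)$-chain} is a sequence $p_0,\dots,p_m$, $m\ge1$, such that $d(\Phi_{t_i}(p_i),p_{i+1})\le\e(\Phi_{t_i}(p_i))$ for some $t_i\ge T$. The {\bf chain recurrent set} $\mR$ consists of the points which lie on a closed $(\e,T)$-chain for all $\e$ and $T$. Two points belong to the same {\bf chain transitive component} if for all $\e$ and $T$ they lie on a common closed chain.
\end{definition}

\begin{definition}
A {\bf complete Lyapunov function} is a continuous function $\tau\colon M\to\R$ which decreases strictly along orbits outside $\mR$, such that $\tau(\mR)$ is nowhere dense and the nonempty level sets of $\tau|_\mR$ are the chain transitive components.
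\end{definition}

The set $\mR$ is closed and contains the equilibria. We use two existence theorems. Every continuous flow on a compact metric space has a complete Lyapunov function \cite[II.6.4]{Conley}. The flow of a $C^1$ vector field $X$ on a closed manifold or on an open subset of $\R^n$ has a smooth one with $d\tau(X)<0$ outside $\mR$, see \cite{FP,BS,HS}.

\begin{definition}
Two flows on $M$ are {\bf topologically equivalent} if a homeomorphism of $M$ maps the orbits of one onto the orbits of the other and preserves their orientation. A {\bf smooth gradient flow} is the flow of $-\nabla P$ with $P\in C^\infty(M)$.
\end{definition}

\begin{thm}\label{T1}
Let $M$ be an open subset of $\R^n$ or a closed manifold, with any smooth Riemannian metric. Let $X$ be a $C^l$ vector field on $M$, $l\in\N\cup\{\infty\}$, let $K\subset M\setminus\mR$ be compact and let $\e\colon M\to(0,\infty)$ be continuous. Then there are a homeomorphism $h$ of $M$ and a function $P\in C^\infty(M)$ such that:
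\begin{itemize}
\item[(i)] $h$ is the identity on $\mR$, restricts to a $C^l$ diffeomorphism of $M\setminus\mR$, and satisfies $d(h(x),x)<\e(x)$;
\item[(ii)] the critical set of $P$ is $\mR$, and $P$ is a complete Lyapunov function for the flow $h\circ\Phi_t\circ h^{-1}$;
\item[(iii)] there is a $C^l$ function $\mu\colon M\setminus\mR\to(0,\infty)$ with $\mu|_K\equiv1$ and
\[
h_*(\mu X)=-\nabla P\quad\text{on }M\setminus\mR .
\]
\end{itemize}
\end{thm}

\begin{thm}\label{T2}
Let $\Phi$ be a continuous flow on a closed smooth manifold $M$. Assume that $\Phi$ is generated by a $C^1$ vector field or that $\dim M\le3$. Then the following are equivalent.
\begin{itemize}
\item[(i)] Every chain recurrent point of $\Phi$ is an equilibrium.
\item[(ii)] For some Riemannian metric, $\Phi$ is topologically equivalent to a smooth gradient flow.
\item[(iii)] For every Riemannian metric, $\Phi$ is topologically equivalent to a smooth gradient flow, and the homeomorphism can be chosen arbitrarily close to the identity.
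\end{itemize}
\end{thm}

In particular, the topological types of smooth gradient flows on a closed manifold do not depend on the metric.

\begin{remark}
(a) In general $h$ cannot be a $C^1$ diffeomorphism of $M$. Let $X$ be a linear attracting focus in the Euclidean plane. For such an $h$ we would have $h_*X=Bx+o(|x|)$, where $B$ has nonreal eigenvalues. The closed level curves of $P$ near $0$ would be tangent to $JBx+o(|x|)$, where $J$ is the rotation by $\pi/2$. Now $\det JB>0$, and $\operatorname{tr}JB\ne0$ because $B$ is not symmetric. Hence some quadratic form would be strictly monotone along these closed curves, which is absurd.

(b) Equivalence cannot be replaced by conjugacy in Theorem \ref{T2}. On $S^2$, with height $z$ and longitude $\vartheta$, consider $\dot z=-z^3(1-z^2)$, $\dot\vartheta=z$. The chain recurrent set consists of the poles and the equator, all of which are equilibria. Every other orbit has $|z|\sim(2t)^{-1/2}$, so its $j$th turn takes time $O(j)$. In a conjugate gradient flow the lengths of these turns would be bounded below. By the Cauchy--Schwarz inequality the potential would drop by at least $\mathrm{const}/j$ in the $j$th turn, and would be unbounded.

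(c) For continuous flows some restriction on the dimension is needed. The sphere $S^5$ is the suspension of a space $\Sigma$ which is not a manifold \cite{Cannon}. The flow from pole to pole along the suspension lines satisfies (i). Its local cross-sections are open subsets of $\Sigma$, so it is not equivalent to any smooth flow. A similar example on $\R^4$ is given in \cite{Chewning}.
\end{remark}

\section{Proof of Theorem \ref{T1}}\label{proof1}

The theorem is a consequence of Proposition \ref{P1}. That proposition is deduced from a statement about families, Proposition \ref{P2}, which is obtained by repeating the local construction of Lemma \ref{Lcorr}. To avoid signs we work with functions that increase along orbits.

Let $\Omega\subset M$ be open. We say that a homeomorphism $h$ of $\Omega$ can be chosen {\it finely close} to the identity if $d(h(x),x)<\e(x)$ can be achieved for any continuous $\e\colon\Omega\to(0,\infty)$. Given $\e$, a sufficiently large conformal multiple of a complete metric on $\Omega$ has a distance $d_0$ with
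\begin{equation}\label{d0}
d_0(x,y)\le2\ \Longrightarrow\ d(x,y)<\min\{\e(x),d(x,M\setminus\Omega)\}.
\end{equation}
From now on $d_0$ denotes the distance of a complete metric on $\Omega$, and also the corresponding uniform distance of maps. Fine closeness passes to inverses and compositions. Under \eqref{d0}, every homeomorphism $h$ of $\Omega$ with $d_0(h,\id)\le2$ extends by the identity to a homeomorphism of $M$.

\begin{prop}\label{P1}
Let $(M,g)$ be a Riemannian manifold, $Z\subset M$ closed, and $X$ a smooth vector field on $\Omega=M\setminus Z$. Let $u\colon M\to\R$ be continuous, bounded and smooth on $\Omega$, with $du(X)>0$ and $u(Z)$ nowhere dense. Let $K\subset\Omega$ be compact. Then there are a diffeomorphism $h$ of $\Omega$, finely close to the identity, a smooth $\mu\colon\Omega\to(0,\infty)$ with $\mu|_K\equiv1$, and $P\in C^\infty(M)$ such that
\[
h_*(\mu X)=\nabla P\quad\text{on }\Omega .
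\]
On $Z$ we have $dP=0$ and $P=S\circ u$, where $S$ is an increasing homeomorphism of $\R$.
\end{prop}

\begin{lemma}\label{Lsmooth}
Let $X$ be a $C^l$ vector field on $\Omega$ and $u\in C^\infty(\Omega)$ with $du(X)>0$. There is a $C^l$ diffeomorphism $\kappa$ of $\Omega$, finely close to the identity, such that $\kappa_*X$ is smooth and $du(\kappa_*X)>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\tau$ be a smooth complete Lyapunov function with $d\tau(X)<0$ outside $\mR$. Put $Z=\mR$ and $u=-\arctan\tau$. Take $\kappa$ from Lemma \ref{Lsmooth}, and apply Proposition \ref{P1} to $\kappa_*X$ and $\kappa(K)$ to obtain $h',\mu',P'$. Set $h=h'\circ\kappa$, extended by the identity, $\mu=\mu'\circ\kappa$ and $P=-P'$. Then (i) and (iii) hold, and the critical set of $P$ is $\mR$. By (iii), $P\circ h$ decreases strictly along orbits outside $\mR$. On $\mR$ it is a continuous, strictly increasing function of $\tau$. This proves (ii).
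\end{proof}

We now introduce the language for the uniform estimates. Let $\mathcal C$ be an index set and $\lambda=(\lambda_c)_{c\in\mathcal C}$ a family of positive smooth functions on $\Omega$. We write $D^q$ for the $q$th covariant derivative and usually omit the index $c$.

\begin{definition}
A family $f=(f_c)$ of smooth tensor fields on $\Omega$ is {\bf slow} if
\[
\sup_{c\in\mathcal C}\ \sup_Q\ \lambda_c^{\eta}\,|D^qf_c|<\infty
\]
for all compact $Q\subset\Omega$, all $q\ge0$ and all $\eta>0$. It is {\bf bounded} if this holds with $\eta=0$, and {\bf $C^0$-bounded} if it holds with $\eta=q=0$. A family of functions is {\bf uniformly positive} if $\inf_c\inf_Qf_c>0$ for all compact $Q$. We call $\lambda$ a {\bf weight} if it is $C^0$-bounded and $d\log\lambda$ is slow.

A family $h$ of diffeomorphisms supported in a common compact set is {\bf slow} if $|Dh|$, $|Dh^{-1}|$ and $|\log\lambda\circ h-\log\lambda|$ are bounded by a constant, and $v\circ h$ is slow for every $v\in C^\infty(\Omega)$.
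\end{definition}

Let $\lambda$ be a weight. Then bounded families are slow. Slowness is preserved by sums, products and derivatives, and by substitution into a smooth function as long as the values stay in a compact subset of its domain. By the chain rule, inverses and compositions of slow diffeomorphisms are slow, and they pull back slow tensor fields to slow tensor fields.

\begin{prop}\label{P2}
Let $X$ and $u$ be smooth on $\Omega$ with $du(X)>0$. Let $\lambda$ be a weight and $\tau$ a family of smooth functions. Assume that
\[
\beta:=\lambda^{-1}d\tau-g(X,\cdot)
\]
is slow and $C^0$-bounded, and that $\beta(X)$ is uniformly positive. Then there are families $H,\kappa$ of diffeomorphisms of $\Omega$ with $d_0(H,\id)\le1$, $d_0(\kappa,\id)\le1$, and a family $P$ of smooth functions on $\Omega$, such that
\[
H_*(\lambda\,\kappa_*X)=\nabla P
\]
and the families $\lambda^{-1}dP$ and $\lambda^{-1}(P-\tau\circ H^{-1})$ are slow.
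\end{prop}

\begin{proof}[Proof of Proposition \ref{P1}]
\step{Prelude} Exhaust $\Omega$ by compact sets $K_1\subset K_2\subset\cdots$, each in the interior of the next, with $K$ in the interior of $K_1$. Multiply $u$ by a large constant, and then $X$ by a positive smooth function equal to $1$ on $K_1$, so that
\[
du(X)>|X|^2\quad\text{on }\Omega .
\]
Choose $d_0$ with \eqref{d0} and such that $K_1$ contains the closed $1$-neighborhood of $K$.

\step{1$^{st}$ step} We construct Lyapunov functions which are locally constant near $Z$. Let $\chi_k\colon M\to[0,1]$ be smooth, zero on $K_k$, and equal to $1$ outside a compact subset of $\Omega$. Choose $0<\delta_k\le1/k$ with
\begin{equation}\label{short}
(du+s\,d\chi_k)(X)>|X|^2\quad\text{on $\Omega$ for }|s|\le\delta_k .
\end{equation}
The compact set $\Delta=\overline{u(Z)}$ contains no interval. Hence its translates $\Delta+s$, $|s|\le\delta_k$, have empty intersection, and so do finitely many of them, say the sets $\Delta+s_{ki}$. Let $(\theta_{ki})_i$ be a smooth partition of unity on $\R$ with $\supp\theta_{ki}\cap(\Delta+s_{ki})=\emptyset$. After replacing $\theta_{ki}$ by $e^{-1/\theta_{ki}}/\sum_je^{-1/\theta_{kj}}$, with $e^{-1/0}=0$, all roots $\theta_{ki}^{1/N}$ are smooth. Let $\Theta_{ki}(t)=\int_0^t\theta_{ki}$ and define
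\[
u_{ki}=u+s_{ki}\chi_k,\qquad \sigma_k=\sum_i\Theta_{ki}\circ u_{ki},\qquad f_{ki}=\theta_{ki}\circ u_{ki},\qquad F_k=\sum_if_{ki}.
\]
Near each point of $Z$ the function $\sigma_k$ is constant and $F_k$ vanishes. So both are smooth on $M$. On $K_k$ we have $\sigma_k=u$ and $F_k=1$.

\step{2$^{nd}$ step} Let $\mathcal C$ be the set of all sequences $c=(c_k)$ of positive numbers with sum $1$, and put on $\Omega$
\[
\tau_c=\sum_kc_k\sigma_k,\qquad \lambda_c=\sum_kc_kF_k .
\]
We verify the hypotheses of Proposition \ref{P2}. In the interior of $K_m$ we have, with $c'=\sum_{k\ge m}c_k>0$,
\[
\lambda=c'+\sum_{k<m}\sum_ic_kf_{ki},\qquad d\tau=c'\,du+\sum_{k<m}\sum_ic_kf_{ki}\,du_{ki}.
\]
Thus $\lambda$ is positive and $C^0$-bounded, and $\lambda^{-1}d\tau$ is a convex combination of finitely many forms which do not depend on $c$. By \eqref{short}, $\beta$ is $C^0$-bounded and $\beta(X)$ is uniformly positive. Differentiating $f_{ki}=(f_{ki}^{1/N})^N$ with $N$ large gives, on $K_m$ and for $0<\eta<1$,
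\[
|D^q(c_kf_{ki})|\le C_{q,\eta}\,c_kf_{ki}^{1-\eta}\le C_{q,\eta}(c_kf_{ki})^{1-\eta}\le C_{q,\eta}\lambda^{1-\eta}.
\]
By the quotient rule $d\log\lambda$, $c'/\lambda$ and $c_kf_{ki}/\lambda$ are slow. Hence $\lambda$ is a weight and $\beta$ is slow.

Let $H,\kappa,P$ be given by Proposition \ref{P2}. If $f/\lambda$ is slow, then every derivative of $f$ is $O(\lambda^{1/2})$ on compact sets, uniformly in $c$. Therefore there are continuous functions $b_q\colon\Omega\to(0,\infty)$, {\it independent of $c$}, with
\begin{equation}\label{bq}
|P_c-\tau_c\circ H_c^{-1}|^2\le b_0\lambda_c,\qquad |D^qP_c|^2\le b_q\lambda_c\quad(q\ge1).
\end{equation}

\step{3$^{rd}$ step} We select $c$. Since $F_k$ vanishes near $Z$, the product $b_qF_k$ extends by zero to a continuous function on $M$. By a diagonal argument we can choose $c_2,c_3,\dots$ so small that $c_1=1-\sum_{k\ge2}c_k$ is positive, that $\sum_kc_k\sigma_k$ converges in $C^\infty(M)$, and that $\sum_kc_kb_qF_k$ converges locally uniformly on $M$ for every $q$. Fix this $c$. Then $\tau$ is smooth on $M$ and its derivatives of positive order vanish on $Z$. Moreover, each $b_q\lambda$ tends to zero at the points of $Z$.

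Extend $P$ by $P=\tau$ on $Z$, and $H$ by the identity. By \eqref{bq}, the function $P-\tau$ is continuous on $M$, vanishes on $Z$, and all its derivatives on $\Omega$ tend to zero at $Z$. Now a continuous function which vanishes on $Z$ and is $C^1$ on $\Omega$, with differential tending to zero at $Z$, is $C^1$ on $M$ with zero differential on $Z$. To see this, apply the mean value theorem in a chart on the segment to a nearest point of $Z$. By induction $P-\tau$ is smooth. So $P\in C^\infty(M)$ and $dP=0$ on $Z$.

On $Z$ we have $P=S\circ u$ with $S=\sum_kc_kS_k$ and $S_k(t)=\sum_i\Theta_{ki}(t+s_{ki})$. The $\Theta_{ki}$ are nondecreasing and $\sum_i\Theta_{ki}(t)=t$. So $S_k$ is nondecreasing and $|S_k(t)-t|\le1/k$. It follows that $S$ is an increasing homeomorphism of $\R$. Finally put $h=H\circ\kappa$ and $\mu=\lambda\circ\kappa$. Then $h_*(\mu X)=\nabla P$, and $\mu=1$ on $K$ because $\lambda=1$ on $K_1$.
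\end{proof}

Proposition \ref{P2} follows by alternating two lemmas. The first removes a compactly supported part of $\beta$, at the price of a small perturbation of the vector field. The second undoes such a perturbation on any compact set by a change of coordinates.

\begin{lemma}\label{Lstep}
Let $\lambda$ be a weight. Let $G$ be a slow family of Riemannian metrics such that $G$ and $G^{-1}$ are $C^0$-bounded, $Y$ a bounded family of vector fields, and $\beta$ a slow, $C^0$-bounded family of one-forms with $\beta(Y)$ uniformly positive. Let $\zeta\in C_c^\infty(\Omega)$, $r\in\N$ and $\delta>0$. Then there are a slow family $h$ of diffeomorphisms, a bounded family $Y'$ of vector fields and a family $\psi$ of functions with $\psi/\lambda$ slow, equal to $\id$, $Y$ and $0$ outside $\supp\zeta$, such that
\[
\lambda\,(h^*G)(Y',\cdot)=\lambda\,G(Y,\cdot)+\lambda\zeta^2\beta+d\psi,
\]
and $d_0(h,\id)\le\delta$ and $\|Y'-Y\|_{C^r}\le\delta$ for all $c$.
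\end{lemma}

Spaces of $C^l$ maps and vector fields carry the compact-open $C^l$ topology.

\begin{lemma}\label{Lstab}
Let $X$ be a $C^l$ vector field on $\Omega$, $u\in C^\infty(\Omega)$ with $du(X)>0$, and $K\subset\Omega$ compact. For all $C^l$ vector fields $Y$ in a neighborhood of $X$ there are $C^l$ diffeomorphisms $\kappa_Y$, supported in a common compact set, with
\[
\kappa_X=\id,\qquad (\kappa_Y)_*X=Y\ \text{ on }K .
\]
The vector field $(\kappa_Y)_*X$ is $C^l$ on $\Omega$. Both it and $\kappa_Y$ depend continuously on $Y$.
\end{lemma}

To pass to limits, fix a complete metric $d_l$ on $C^l(\Omega,\Omega)$ and put
\[
\varrho(\kappa,\tilde\kappa)=(d_0+d_l)(\kappa,\tilde\kappa)+(d_0+d_l)(\kappa^{-1},\tilde\kappa^{-1}).
\]
If $\kappa_0=\id$ and $\varrho(\kappa_i,\kappa_{i-1})\le2^{-i}$, then $\kappa_i$ converges to a $C^l$ diffeomorphism $\kappa$ with $d_0(\kappa,\id)\le1$.

\begin{proof}[Proof of Lemma \ref{Lsmooth}]
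Exhaust $\Omega$ by compact sets $\emptyset=K_0\subset K_1\subset\cdots$, each in the interior of the next, and let $\kappa_0=\id$. Suppose that $X_{i-1}=(\kappa_{i-1})_*X$ is $C^l$, smooth near $K_{i-1}$, and satisfies $du(X_{i-1})>0$. Approximate it by a smooth vector field $Y$ which agrees with it on $K_{i-1}$. Apply Lemma \ref{Lstab} to $X_{i-1}$ and $K_{i+1}$, and put $\kappa_i=\kappa_Y\circ\kappa_{i-1}$. Then $X_i$ is smooth near $K_i$ and equals $X_{i-1}$ on $K_{i-1}$. If the approximation is good enough, then $du(X_i)>0$ and $\varrho(\kappa_i,\kappa_{i-1})\le2^{-i}$. The limit $\kappa$ satisfies $\kappa_*X=X_i$ on $K_i$ for every $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Choose $\zeta_i\in C_c^\infty(\Omega)$ with locally finite supports and $\sum_i\zeta_i^2=1$, and put $\rho_i=1-\sum_{j\le i}\zeta_j^2$. Let $(K_i)$ be a compact exhaustion of $\Omega$ with $\supp\zeta_j\subset K_i$ for $j\le i$. We construct inductively the following families:
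\begin{itemize}
\item slow diffeomorphisms $H_i=h_1\circ\dots\circ h_i$, where $h_j$ is supported in $\supp\zeta_j$ and $d_0(h_j,\id)\le2^{-j}$;
\item diffeomorphisms $\kappa_i$ with $\varrho(\kappa_i,\kappa_{i-1})\le2^{-i}$, which form a relatively compact subset of the group of smooth diffeomorphisms supported in some compact set;
\item functions $\psi_i$ with $\psi_i/\lambda$ slow, and slow, $C^0$-bounded one-forms $\beta_i$.
\end{itemize}
With $X_i=(\kappa_i)_*X$ we require that $\beta_i(X_i)$ is uniformly positive and that
\begin{equation}\label{ind}
\lambda\,(H_i^*g)(X_i,\cdot)+\lambda\rho_i\beta_i=d(\tau+\psi_i).
\end{equation}
Start with $H_0=\kappa_0=\id$, $\psi_0=0$ and $\beta_0=\beta$.

Suppose that stage $i-1$ is complete. The family $X_{i-1}$ is bounded. Apply Lemma \ref{Lstep} to $H_{i-1}^*g$, $X_{i-1}$, $\beta_{i-1}$ and $\zeta_i$, with $r$ and $\delta\le2^{-i}$ to be chosen. Call the result $h_i,Y',\psi$ and put $\psi_i=\psi_{i-1}+\psi$. Then
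\begin{equation}\label{half}
\lambda\,(H_i^*g)(Y',\cdot)+\lambda\rho_i\beta_{i-1}=d(\tau+\psi_i).
\end{equation}
The family $Y=(\kappa_{i-1}^{-1})_*Y'$ is bounded, hence relatively compact in the $C^\infty$ topology. For large $r$ and small $\delta$ its closure lies in any given neighborhood of $X$. Apply Lemma \ref{Lstab} to $X$ and the closed $1$-neighborhood of $K_i$ for $d_0$, and set
\[
\kappa_i=\kappa_{i-1}\circ\kappa_Y .
\]
This family is relatively compact, by the continuity of $Y\mapsto\kappa_Y$. Since $d_0(\kappa_{i-1},\id)\le1$, we have $X_i=Y'$ on $K_i$. Define
\[
\beta_i=\beta_{i-1}-g(X_i-Y',\cdot).
\]
This family is slow and $C^0$-bounded. Outside $K_i$ we have $H_i^*g=g$ and $\rho_i=1$, so \eqref{half} implies \eqref{ind}. The differences $X_i-X_{i-1}$ and $X_i-Y'$ are supported in a compact set independent of $c,r,\delta$. As $r\to\infty$ and $\delta\to0$, they and $\varrho(\kappa_i,\kappa_{i-1})$ tend to zero uniformly in $c$. So we can keep $\beta_i(X_i)$ uniformly positive and achieve $\varrho(\kappa_i,\kappa_{i-1})\le2^{-i}$. This completes stage $i$.

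On a compact set $Q$ the sequences $H_i$, $X_i$, $\psi_i$ are constant and $\rho_i=0$ from some index on, which is independent of $c$. The sequence $H_i^{-1}$ also becomes constant, because $H_i^{-1}(Q)$ stays in the compact $1$-neighborhood of $Q$. Let $H$, $\psi_\infty$ and $\kappa$ be the limits of $H_i$, $\psi_i$ and $\kappa_i$. Then $H$ and $\kappa$ are diffeomorphisms, and \eqref{ind} becomes
\[
\lambda\,(H^*g)(\kappa_*X,\cdot)=d(\tau+\psi_\infty).
\]
This is the asserted equation for $P=(\tau+\psi_\infty)\circ H^{-1}$.

Near $Q$ and for large $i$ we have $P-\tau\circ H^{-1}=\psi_i\circ H_i^{-1}$ and $dP=(H_i^{-1})^*(d\tau+d\psi_i)$. Both are products of $\lambda\circ H_i^{-1}$ with a slow family. The quotient $(\lambda\circ H_i^{-1})/\lambda$ is slow, since its logarithm is $C^0$-bounded and has slow differential. The proposition follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lstab}]
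Choose levels $s_0<\dots<s_N$ with $u(K)\subset(s_0,s_N]$, so close together that the backward $X$-orbit of each point of $K_j=K\cap\{s_{j-1}\le u\le s_j\}$ reaches $\{u=s_{j-1}\}$. We prove by induction on $j$ that the lemma holds with $(\kappa_Y)_*X=Y$ on a neighborhood of $K\cap\{u\le s_j\}$. All neighborhoods in $\Omega$ are independent of $Y$, and the neighborhood of $X$ is shrunk when necessary. For $j=0$ take the identity.

Suppose that $X'=(\kappa_Y)_*X$ equals $Y$ near $K^-=K\cap\{u\le s_{j-1}\}$. On a neighborhood $W$ of $K_j$ the implicit function theorem gives a $C^l$ function $t$ with $u(\Phi^{X'}_{-t(x)}(x))=s_{j-1}$ and $dt(X')=1$. Put
\[
k(x)=\Phi^Y_{t(x)}\big(\Phi^{X'}_{-t(x)}(x)\big).
\]
This map is $C^l$, depends continuously on $Y$, is the identity for $Y=X$, and satisfies $Dk\,X'=Y\circ k$. It is the identity on a neighborhood $W_0\subset W$ of $K\cap\{u=s_{j-1}\}$, because there the two flows agree for the short times involved.

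Choose $\chi\in C_c^\infty(W)$ equal to $1$ near $K_j$, with $\supp\chi\cap K^-\subset W_0$. Let $J(x,y)=\exp_x(\chi(x)\exp_x^{-1}y)$ and $\tilde k(x)=J(x,k(x))$, extended by the identity. For $Y$ near $X$ this is a $C^l$ diffeomorphism. It equals $\id$ near $K^-$ and $k$ near $K_j$. Hence $\tilde k_*X'=Y$ near $K^-\cup K_j$. The formula
\[
D\tilde k\,X'=\partial_1J\,X'+\partial_2J\,(Y\circ k)
\]
contains no derivative of $k$. So $\tilde k_*X'$ is $C^l$ and depends continuously on $Y$. Replace $\kappa_Y$ by $\tilde k\circ\kappa_Y$.
\end{proof}

It remains to prove Lemma \ref{Lstep}. It rests on the following statement in a chart, in which all bounds are polynomial in the data. We write $Y^1=dx^1(Y)$.

\begin{lemma}\label{Lcorr}
For $C\ge1$ and $r\in\N$ there are a constant $C'=C'(n,C)$ and integers $A_q=A_q(n,C,r)$, $q\ge0$, with the following property. Let $G$ be a metric, $Y$ a vector field, and $a$ and $\lambda>0$ functions, all smooth on an open set $O\subset\R^n$. Assume that $a$ has compact support and that
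\[
C^{-1}\le G\le C,\qquad |Y|\le C,\qquad Y^1\ge C^{-1},\qquad |a|\le C.
\]
Let $2\le\Lambda_0\le\Lambda_1\le\cdots$ be such that $\Lambda_q$ bounds the $C^q$ norms of $G,Y,a,d\log\lambda$, and $\operatorname{dist}(\supp a,\R^n\setminus O)\ge1/\Lambda_0$. Put $B_q=(\Lambda_{A_q})^{A_q}$. Then for every number $0<\e\le1/B_0$ there are a diffeomorphism $h$ of $O$, a vector field $Y'$ and a function $\psi$, equal to $\id$, $Y$ and $0$ outside $\supp a$, such that
\begin{gather}
\lambda\,(h^*G)(Y',\cdot)=\lambda\,G(Y,\cdot)+\lambda a^2dx^1+d\psi,\label{c1}\\
|Dh^{\pm1}|\le C',\qquad \|h-\id\|_{C^0}+\|Y'-Y\|_{C^r}\le B_0\e,\label{c2}\\
\|h-\id\|_{C^q}+\|Y'-Y\|_{C^q}+\|\psi/\lambda\|_{C^q}\le B_q\e^{-q}\quad(q\ge0).\label{c3}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lstep}]
\step{1$^{st}$ step} We decompose $\zeta^2\beta$. On a compact neighborhood of $\supp\zeta$ the family $Y$ has compact $C^0$ closure. Let $Y_*$ belong to this closure, let $x_0\in\supp\zeta$, and put $y=Y_*(x_0)\neq0$. In a chart around $x_0$ we have $|\beta|\le C$ and $\beta(Y)\ge2/C$ for some $C$. The compact set of covectors
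\[
\mathcal B=\{\xi:\ |\xi|\le C,\ \xi(y)\ge1/C\}
\]
lies in the open cone spanned by a basis $\xi_1,\dots,\xi_n$ with $\xi_i(y)=1$: take the vertices of a large simplex in the hyperplane $\{\xi(y)=1\}$. If $x$ is in a small ball around $x_0$ and $Y_c$ is close to $Y_*$, then $\beta_c(x)\in\mathcal B$ and $\xi_i(Y_c(x))\ge1/2$. The coefficients of $\beta$ in this basis are then slow and stay in a compact subset of $(0,\infty)$, so their square roots are slow.

Cover $\supp\zeta$ by finitely many such balls, and then the closure of the family $Y$ by finitely many of the resulting neighborhoods. This splits $\mathcal C$ into finitely many parts, which may be treated separately. On each part, cut-off functions whose squares add up to $1$ on $\supp\zeta$ turn $\zeta^2\beta$ into a finite sum of forms $a^2dx^1$. Here $x^1$ is the first coordinate of a chart defined near the closure of a relatively compact open set $V$, and $Y^1\ge1/2$ on $V$. The family $a$ is slow, $C^0$-bounded and supported in a fixed compact subset of $V\cap\supp\zeta$.

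Let $L=-\log\lambda$. Choose $\omega\in C_c^\infty((-1,1))$ with $\sum_{j\in\mathbb Z}\omega(s-j)^2=1$, and put $a_j=a\,\omega(L-j)$. The $a_j$ with even $j$ have disjoint supports, as do those with odd $j$. So
\[
a^2=\Big(\sum_{j\text{ even}}a_j\Big)^2+\Big(\sum_{j\text{ odd}}a_j\Big)^2 .
\]
We add the finitely many resulting terms one after another. Each time $G$ and $Y$ are replaced by $h^*G$ and $Y'$, which have the same properties, and a small tolerance preserves $Y^1\ge1/4$ in all the charts. It therefore suffices to treat one term $\sum_ja_j^2\,dx^1$, with $j$ of fixed parity.

\step{2$^{nd}$ step} For each $c$ only finitely many $a_j$ are nonzero. Their indices are bounded below independently of $c$, because $\lambda$ is $C^0$-bounded. We apply Lemma \ref{Lcorr} to $a_j$ on
\[
O_j=\{x\in V:\ |L(x)-j|<2\}.
\]
There $e^{-j-2}\le\lambda\le e^{-j+2}$. By slowness the $C^q$ norms of the data are at most $e^{o(j)}$ as $j\to\infty$, uniformly in $c$. A segment from $\supp a_j$ can leave $O_j$ only by reaching $\partial V$ or after $L$ has changed by $1$. Since $|dL|\le e^{o(j)}$ on $O_j$, its length is at least $e^{-o(j)}$. So $C$ can be chosen independent of $c$ and $j$, and the numbers $B_q=B_q(r,j)$ independent of $c$, with $B_q(r,j)=e^{o(j)}$ for fixed $q$ and $r$.

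Choose integers $r_j\ge r$ tending to infinity so slowly that
\[
B(j):=\max_{q\le r_j}B_q(r_j,j)=e^{o(j)} .
\]
Use Lemma \ref{Lcorr} with order $r_j$ and $\e=t/B(j)$, where $t\in(0,1)$ is independent of $c$ and $j$. Since the supports are disjoint, the results combine to $h$, $Y'$ and $\psi$ which satisfy the required identity. By \eqref{c2} the tolerance is met if $t$ is small. The derivatives $Dh^{\pm1}$ are bounded by $C'$. Also $|L\circ h-L|\le2$, because $h$ preserves $\supp a_j$.

Fix $q$. For all but finitely many $j$ we have $r_j\ge q$. For these $j$, on $\supp a_j$, the $C^q$ norm of $Y'-Y$ is at most $1$ by \eqref{c2}, and those of $h-\id$ and $\psi/\lambda$ are at most $t^{-q}B(j)^{q+1}=e^{o(j)}$ by \eqref{c3}. For the remaining $j$, \eqref{c3} gives a bound independent of $c$. Hence $Y'$ is bounded, and $h$ and $\psi/\lambda$ are slow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcorr}]
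\step{Prelude} Let $\theta\in\R/2\pi\mathbb Z$, and denote the mean over $\theta$ by a bar. Call a function of $(x,\theta)$ {\it controlled} if its derivatives of each order $q$ are bounded by $(\Lambda_A)^A$ for some $A=A(n,C,r,q)$. We look for
\[
\Gamma=\sum_{k=0}^r\e^k\Gamma_k(x,\theta),\qquad \Psi=\sum_{k=0}^r\e^k\Psi_k(x,\theta),\qquad \hat Y=Y+\sum_{k=1}^r\e^kY_k(x)
\]
with controlled coefficients, and set
\[
h(x)=x+\e\Gamma(x,x^1/\e),\qquad \psi(x)=\e\lambda(x)\Psi(x,x^1/\e).
\]
It is important that the $Y_k$ do not depend on $\theta$. Define $J=I+\partial_\theta\Gamma\otimes dx^1+\e D_x\Gamma$, the bilinear form $\hat G=G_{x+\e\Gamma}(J\cdot,J\cdot)$, and the one-form
\[
E=\hat G(\hat Y,\cdot)-G(Y,\cdot)-(a^2+\partial_\theta\Psi)\,dx^1-\e\,(d_x\Psi+\Psi\,d\log\lambda).
\]
After the substitution $\theta=x^1/\e$ we have $J=Dh$, $\hat G=h^*G$ and
\begin{equation}\label{E}
E=(h^*G)(\hat Y,\cdot)-G(Y,\cdot)-a^2dx^1-\lambda^{-1}d\psi .
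\end{equation}
We shall make the Taylor coefficients of $E$ in $\e$, at fixed $(x,\theta)$, vanish up to order $r$.

Let $\nu$ be the vector field which is $G$-orthogonal to $\ker dx^1$ and has $\nu^1=1$, and put $N=G(\nu,\nu)$. Write vectors as $w=w^1\nu+w^\perp$ with $w^\perp\in\ker dx^1$.

\step{1$^{st}$ step} We treat order zero. Put $b=a/\sqrt{NY^1}$ and $p=b/\sqrt{2+b^2}$, and consider the Poisson kernel
\[
m=\frac{1-p^2}{1-2p\cos\theta+p^2}=\sum_{k\in\mathbb Z}p^{|k|}e^{ik\theta}.
\]
It is controlled, and $m$ and $1/m$ are bounded in terms of $n$ and $C$. We have $\overline m=1$, and $\overline{m^2}=1+b^2$ by Parseval's identity. Therefore
\[
\Gamma_0=\nu\int_0^\theta(m-1),\qquad \Psi_0=\int_0^\theta\big(NY^1(m^2-1)-a^2\big)
\]
are periodic. The leading term $J_0$ of $J$ is the identity on $\ker dx^1$ and maps $\nu$ to $m\nu$. Hence
\[
G(J_0Y,J_0\cdot)=G(Y,\cdot)+NY^1(m^2-1)\,dx^1,
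\]
and $E$ vanishes at order zero.

\step{2$^{nd}$ step} Let $1\le k\le r$ and suppose that the coefficients of lower index are known. We seek $\gamma=\partial_\theta\Gamma_k$ with values in $\ker dx^1$. The coefficient of $\e^k$ in $E(w)$ vanishes if
\begin{equation}\label{lin}
G(Y^1\gamma+J_0Y_k,J_0w)+\big(G(Y,\gamma)-\partial_\theta\Psi_k\big)w^1=R_k(w).
\end{equation}
Here the one-form $R_k$ is a polynomial in $G$, $Y$, $d\log\lambda$, the earlier coefficients and their derivatives, and is therefore controlled. Let $v_k\in\ker dx^1$ be the vector with $G(v_k,w)=R_k(w)$ for $w\in\ker dx^1$. For these $w$, equation \eqref{lin} says $Y^1\gamma+Y_k^\perp=v_k$. We solve it by
\[
Y_k^\perp=\overline{v_k},\qquad \gamma=(v_k-\overline{v_k})/Y^1,\qquad \Gamma_k=\int_0^\theta\gamma .
\]
For $w=\nu$ equation \eqref{lin} says $Nm^2Y_k^1+G(Y,\gamma)-\partial_\theta\Psi_k=R_k(\nu)$. Since $\overline\gamma=0$, it has the periodic solution
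\[
Y_k^1=\frac{\overline{R_k(\nu)}}{N(1+b^2)},\qquad \Psi_k=\int_0^\theta\big(Nm^2Y_k^1+G(Y,\gamma)-R_k(\nu)\big).
\]
All these coefficients are controlled. They vanish outside $\supp a$. Indeed, there $m=1$, and if the earlier coefficients vanish on this open set, then so does $R_k$.

\step{3$^{rd}$ step} If $A_0$ is large and $\e\le1/B_0$, then $x+\e\Gamma\in O$, and $J$ is so close to $J_0$ that $|J^{\pm1}|\le C'(n,C)$. Extended by the identity, $h$ is a proper local diffeomorphism of $\R^n$, and hence a diffeomorphism. It preserves $\supp a$ and $O$.

By Taylor's formula $\e^{-r-1}E$ is controlled, uniformly in $\e$. So is $\hat G^{-1}$. Define
\[
Y'=\hat Y-(\hat G^{-1}E)\big|_{\theta=x^1/\e}.
\]
Then \eqref{E} gives \eqref{c1} exactly. The substitution costs a factor $\e^{-1}$ per derivative, and does not affect $\hat Y$. Hence
\[
\|Y'-Y\|_{C^q}\le(\Lambda_A)^A\,(\e+\e^{r+1-q}),\qquad \|h-\id\|_{C^q}+\|\psi/\lambda\|_{C^q}\le(\Lambda_A)^A\,\e^{1-q}
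\]
with $A=A(n,C,r,q)$. For sufficiently large $A_q$ this yields \eqref{c2} and \eqref{c3}.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{proof2}

Proposition \ref{P1} asks for no differentiability at the points of $Z$. For continuous flows we therefore only need a topological counterpart of Lemma \ref{Lsmooth}.

\begin{prop}\label{P3}
Let $\Phi$ be a continuous flow on a smooth manifold $\Omega$ of dimension $n\le3$. Let $u\colon\Omega\to\R$ be continuous, with $t\mapsto u(\Phi_t(x))$ strictly increasing for every $x$. Then there are a homeomorphism $k$ of $\Omega$, finely close to the identity, and a smooth vector field $X$, such that $k$ maps the orbits of $\Phi$ onto those of $X$, the function $u\circ k^{-1}$ is smooth, and $d(u\circ k^{-1})(X)=1$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{T2}]
Assume (i), so that $Z=\mR$ is the set of equilibria. For a $C^1$ vector field, (iii) follows from Theorem \ref{T1}. If $\dim M\le3$, let $-u$ be a complete Lyapunov function. Apply Proposition \ref{P3} on $\Omega=M\setminus Z$ and extend $k$ by the identity. Then $X$ and $u\circ k^{-1}$ satisfy the hypotheses of Proposition \ref{P1}. The resulting homeomorphism $h\circ k$ is an equivalence between $\Phi$ and the gradient flow with potential $-P$. This proves (iii), which clearly implies (ii).

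That (ii) implies (i) is classical, and we recall the argument. Let $h$ be an equivalence with the flow of $-\nabla P$, put $v=P\circ h$, and suppose that $x$ is not an equilibrium. By Sard's theorem $P$ has a regular value $s$ with $v(\Phi_1(x))<s<v(x)$. The maximum of $v\circ\Phi_1$ on the compact set $\{v\le s\}\cup\{x\}$ is less than $s$. For small $\e$, an $(\e,1)$-chain starting at $x$ thus enters $\{v\le s\}$ and stays there. So $x\notin\mR$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
\step{Prelude} We use three classical results.
\begin{itemize}
\item[(A)] Local cross-sections of a continuous flow without equilibria on an $n$-manifold, $n\le3$, are topological $(n-1)$-manifolds \cite{Wh33,Wh38}.
\item[(B)] Topological manifolds of dimension at most three have smooth structures, and homeomorphisms between smooth manifolds of these dimensions can be finely approximated by diffeomorphisms. In dimension at most two, if the homeomorphism is a diffeomorphism near a compact set, it can be left unchanged near that set. See \cite{Moise,Munkres}, and also \cite{Hatcher} for surfaces.
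\item[(C)] Let $V$ be an open neighborhood of a compact set $B$ in a topological manifold $\Sigma$. If embeddings $V\to\Sigma$ converge locally uniformly to the inclusion, then they eventually agree on $B$ with homeomorphisms of $\Sigma$ which converge to the identity. This is a direct consequence of \cite[Theorem 5.1]{EK}.
\end{itemize}
By (B), a smooth structure on an open subset $V$ of a manifold $\Sigma$ of dimension at most two extends to $\Sigma$. Indeed, take any structure on $\Sigma$, and approximate the identity of $V$ finely by a diffeomorphism between the two structures. Extend it by the identity, and pull back the structure of $\Sigma$.

Parametrize the orbits by $u$. This gives a continuous local flow $\phi$ with $u(\phi_t(x))=u(x)+t$. The level sets of $u$ are manifolds by (A). A {\it smoothing} of an open set $O\subset\Omega$ is a smooth structure on $O$ for which $u$ is smooth and $\phi$ is generated by a smooth vector field. It suffices to find a smoothing of $\Omega$, because (B) then provides a diffeomorphism $k$ from this structure to the given one.

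\step{1$^{st}$ step} Every compact set $K$ has a neighborhood with a smoothing. Choose $\delta>0$ such that $\phi_t$ is defined near $K$ for $|t|\le\delta$. For the finitely many relevant $j\in\mathbb Z$ put
\[
\Sigma_j=\{u=j\delta\},\qquad K_j=K\cap\{j\delta\le u\le(j+1)\delta\},\qquad \pi_j(x)=\phi_{j\delta-u(x)}(x).
\]
The map $\phi_\delta$ sends a neighborhood of $\pi_j(K_j)$ in $\Sigma_j$ homeomorphically onto an open subset of $\Sigma_{j+1}$. Choose smooth structures on the $\Sigma_j$, in increasing order of $j$, which make these maps diffeomorphisms. Let $O_j$ be small neighborhoods of the $K_j$, such that only consecutive ones meet. The open embeddings $(u,\pi_j)\colon O_j\to\R\times\Sigma_j$ have the transition maps $\id\times\phi_\delta$. They define a smoothing of $\bigcup_jO_j$.

\step{2$^{nd}$ step} Let $\mathcal S$ and $\mathcal S'$ be two smoothings of a neighborhood $O$ of $K$. We claim that near $K$ the inclusion is a uniform limit of open embeddings $e$ which are diffeomorphisms from $\mathcal S$ to $\mathcal S'$, preserve $u$, and commute locally with $\phi$.

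Use the notation of the first step, with $O$ in place of $\Omega$. Each $\Sigma_j$ has two smooth structures, and $\phi_\delta$ is a local diffeomorphism for both. We construct sequences of diffeomorphisms $e_j\colon(\Sigma_j,\mathcal S)\to(\Sigma_j,\mathcal S')$, converging locally uniformly to the identity, with
\begin{equation}\label{comm}
e_{j+1}\circ\phi_\delta=\phi_\delta\circ e_j\quad\text{on a fixed neighborhood of }\pi_j(K_j).
\end{equation}
For the lowest $j$ use (B). Given $e_j$, the smooth embeddings $\phi_\delta\circ e_j\circ\phi_\delta^{-1}$ are eventually defined on a fixed neighborhood of $\phi_\delta(\pi_j(K_j))$, and converge to the inclusion. By (C) they agree on a smaller fixed neighborhood with homeomorphisms of $\Sigma_{j+1}$ converging to the identity. The relative form of (B) turns these into diffeomorphisms $e_{j+1}$ satisfying \eqref{comm}.

If the $O_j$ are small enough, then by \eqref{comm} the formulas
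\[
e(x)=\phi_{u(x)-j\delta}\big(e_j(\pi_j(x))\big),\qquad x\in O_j,
\]
agree on overlaps. They define local diffeomorphisms which preserve $u$, commute locally with $\phi$, are injective on each $O_j$, and converge uniformly to the inclusion. On a compact neighborhood of $K$ in $\bigcup_jO_j$, two points with the same image are eventually so close that they lie in a common $O_j$. Hence $e$ is eventually injective there, and the claim follows.

\step{3$^{rd}$ step} Exhaust $\Omega$ by relatively compact open sets $W_i$ with $\overline{W_i}\subset W_{i+1}$. Let $\mathcal S_i$ be a smoothing of a neighborhood of $\overline{W_i}$. By the second step there are embeddings $f_i\colon\overline{W_i}\to W_{i+1}$ of the above kind, from $\mathcal S_i$ to $\mathcal S_{i+1}$, with $d_0(f_i,\id)\le\eta_i$. We choose the numbers $\eta_i\le\eta_{i-1}/2$ successively, so small that for every $m<i$ the map
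\[
f_{m,i}=f_{i-1}\circ\dots\circ f_m
\]
sends points of $\overline{W_m}$ at distance at least $1/i$ to points at distance more than $4\eta_i$.

As $i\to\infty$, $f_{m,i}$ converges uniformly to a map $E_m\colon W_m\to\Omega$ with $d_0(E_m,f_{m,i})\le2\eta_i$. So $E_m$ is injective, and it is an open embedding by invariance of domain. It preserves $u$ and commutes locally with $\phi$. It therefore carries $\mathcal S_m$ to a smoothing of $E_m(W_m)$. Since $E_m=E_{m+1}\circ f_m$, these open sets increase and their smoothings are compatible. Finally $d_0(E_m,\id)\le2\eta_m\to0$. By Brouwer's theorem, applied in a coordinate ball, every point of $\Omega$ lies in $E_m(W_m)$ for large $m$. We have obtained a smoothing of $\Omega$.
\end{proof}

\section{Conclusions}\label{concl}

For a $C^1$ vector field on an open subset of $\R^n$ or on a closed manifold, the orbits outside the chain recurrent set are, after a small homeomorphism, the curves of steepest descent of a globally smooth complete Lyapunov function, for any given metric. On closed manifolds, chain recurrence outside the equilibria is thus the only obstruction to topological equivalence with a smooth gradient flow. In dimension at most three this is true without any differentiability of the flow.

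Two questions remain open. We do not know whether equivalence can be improved to conjugacy when the chain recurrent set is finite. We also do not know which conditions on the cross-sections characterize smooth gradient flows among continuous flows in dimension four and higher.

\begin{thebibliography}{99}

\bibitem{ACJ} R.~Abeyaratne, C.~Chu and R.~D.~James, \emph{Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy}, Philos. Mag. A \textbf{73} (1996), 457--497.

\bibitem{BCF} T.~B\'arta, R.~Chill and E.~Fa\v{s}angov\'a, \emph{Every ordinary differential equation with a strict Lyapunov function is a gradient system}, Monatsh. Math. \textbf{166} (2012), 57--72.

\bibitem{BS} P.~Bernard and S.~Suhr, \emph{Lyapounov functions of closed cone fields: from Conley theory to time functions}, Comm. Math. Phys. \textbf{359} (2018), 467--498.

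\bibitem{BM} M.~Brooks and J.~Maas, \emph{Characterisation of gradient flows for a given functional}, arXiv:2209.11149.

\bibitem{Cannon} J.~W.~Cannon, \emph{Shrinking cell-like decompositions of manifolds. Codimension three}, Ann. of Math. (2) \textbf{110} (1979), 83--112.

\bibitem{Chewning} W.~C.~Chewning, \emph{A dynamical system on $E^4$ neither isomorphic nor equivalent to a differential system}, Bull. Amer. Math. Soc. \textbf{80} (1974), 150--153.

\bibitem{Conley} C.~Conley, \emph{Isolated invariant sets and the Morse index}, CBMS Regional Conference Series in Mathematics 38, Amer. Math. Soc., 1978.

\bibitem{EK} R.~D.~Edwards and R.~C.~Kirby, \emph{Deformations of spaces of imbeddings}, Ann. of Math. (2) \textbf{93} (1971), 63--88.

\bibitem{FP} A.~Fathi and P.~Pageault, \emph{Smoothing Lyapunov functions}, Trans. Amer. Math. Soc. \textbf{371} (2019), 1677--1700.

\bibitem{GHS} P.~Giesl, S.~Hafstein and S.~Suhr, \emph{Existence of complete Lyapunov functions with prescribed orbital derivative}, arXiv:2107.00634.

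\bibitem{GSW} L.~Gr\"une, E.~D.~Sontag and F.~R.~Wirth, \emph{Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes}, Systems Control Lett. \textbf{38} (1999), 127--134.

\bibitem{Gue} M.~G\"unther, \emph{Zum Einbettungssatz von J.~Nash}, Math. Nachr. \textbf{144} (1989), 165--187.

\bibitem{Gut} C.~Gutierrez, \emph{Smoothing continuous flows on two-manifolds and recurrences}, Ergodic Theory Dynam. Systems \textbf{6} (1986), 17--44.

\bibitem{HS} S.~Hafstein and S.~Suhr, \emph{Smooth complete Lyapunov functions for ODEs}, J. Math. Anal. Appl. \textbf{499} (2021), 125003.

\bibitem{Hatcher} A.~Hatcher, \emph{The Kirby torus trick for surfaces}, arXiv:1312.3518.

\bibitem{KY} V.~Kibkalo and T.~Yokoyama, \emph{Topological characterizations of Morse--Smale flows on surfaces and generic non-Morse--Smale flows}, Discrete Contin. Dyn. Syst. \textbf{42} (2022).

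\bibitem{Ku} E.~A.~Kudryavtseva, \emph{Topology of spaces of smooth functions and gradient-like flows with prescribed singularities on surfaces}, arXiv:2106.03017.

\bibitem{Meyer} K.~R.~Meyer, \emph{Energy functions for Morse Smale systems}, Amer. J. Math. \textbf{90} (1968), 1031--1040.

\bibitem{Moise} E.~E.~Moise, \emph{Geometric topology in dimensions 2 and 3}, Graduate Texts in Mathematics 47, Springer, 1977.

\bibitem{Munkres} J.~Munkres, \emph{Obstructions to the smoothing of piecewise-differentiable homeomorphisms}, Ann. of Math. (2) \textbf{72} (1960), 521--554.

\bibitem{Nash} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. (2) \textbf{60} (1954), 383--396.

\bibitem{Smale} S.~Smale, \emph{On gradient dynamical systems}, Ann. of Math. (2) \textbf{74} (1961), 199--206.

\bibitem{Wh33} H.~Whitney, \emph{Regular families of curves}, Ann. of Math. (2) \textbf{34} (1933), 244--270.

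\bibitem{Wh38} H.~Whitney, \emph{Cross-sections of curves in 3-space}, Duke Math. J. \textbf{4} (1938), 222--226.

\end{thebibliography}

\end{document}
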